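# Hierarchical Utility Calibration for All Label Trees at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Utility Calibration (HUC) audits a multiclass predictor at each internal node of a label tree chosen in advance. The same labels can be arranged in many trees, and a predictor with zero error on one tree can have constant error on another. We ask how much auditing it takes to guarantee HUC on every tree simultaneously. We measure the cost by the least $N$ such that calibrating $N$ utilities to accuracy $1/N$ forces HUC error at most $\varepsilon$ on all trees with $K$ leaves and at most $b$ children per node. For small $\varepsilon$, we show that this cost is $K^{\Theta(\sqrt{b/\varepsilon})}$ whenever $b^2/\varepsilon\le K^{0.99}$, with no restriction on depth. For unrestricted trees and fixed small $\varepsilon$, it is $\exp(\widetilde\Theta(K^{1/4}))$. The upper bounds come from an explicit utility class. They yield a post-hoc correction that is never told the hierarchy and does not increase log loss. The lower bounds hold even for a fixed $\pm1$ payoff whose conditional mean the predictor reports exactly.

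## 1 Introduction

A multiclass predictor is often trained once and then used by many decision makers. Canonical calibration would serve all of them, but testing it takes exponentially many samples in the number $K$ of labels (Gopalan et al., 2024). Utility Calibration (UC) avoids this cost by comparing predicted and realized values of specified utilities (Hegazy et al., 2025). Futami et al. (2026) showed that UC can hide errors that cancel across the nodes of a label tree. They introduced Hierarchical Utility Calibration (HUC), which audits each node separately.

HUC requires the tree to be known when the predictor is calibrated. However, diseases may be grouped by organ, by cause, or by treatment, and biological taxonomies are revised over time. Section 2.2 shows that a guarantee for one grouping need not transfer to another. This raises a question: **can a predictor be calibrated once, so that HUC holds for whichever hierarchy is chosen later, and at what cost?**

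The available approach is to audit every node of every tree, which takes time exponential in $K$. Efficient methods for calibration over label subsets do not directly help, because they handle Lipschitz functions of the prediction. HUC uses mean utilities conditional on a subtree. These are ratios, and their denominators can be arbitrarily small.

We determine the cost $N(K,b,\varepsilon)$ of certifying all trees with at most $b$ children per node by UC audits (Definition 2.2). For small $\varepsilon$ and large $K$,

$$
\log N(K,b,\varepsilon)=\widetilde\Theta\Big(\min\Big\{\sqrt{b/\varepsilon},\ (K/\varepsilon)^{1/4},\ \sqrt K\Big\}\Big),
$$

where $\widetilde\Theta$ hides at most a factor $\log^2(K/\varepsilon)$. The paper makes three contributions.

1. **A tree-free audit.** We give an explicit utility class whose UC error controls HUC on all trees (Theorem 3.1). At fixed accuracy its size is polynomial in $K$ for bounded branching, and $\exp(\widetilde O(K^{1/4}))$ for arbitrary branching. For top-$k$ correctness with fixed $k$, polynomial size suffices for arbitrary trees (Proposition 3.2).
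2. **Correction without a hierarchy.** Boosting against this class makes HUC small on all these trees at once, without increasing log loss (Corollary 3.3).
3. **Matching lower bounds.** No choice of utilities, and hence no list of audited trees, does substantially better (Theorems 3.4 and 3.5). Under a standard conjecture, every algorithm needs an exponent that grows as $\varepsilon\to0$ (Proposition 3.6).

## 2 Preliminaries and a Limitation of Fixed-Tree Auditing

### 2.1 Utility Calibration and HUC

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,K\}$. A predictor $f$ maps inputs to probability vectors with strictly positive coordinates, and $P:=f(X)$. For a function $w(p,y)$, write $\mu_w(p):=\sum_y p_yw(p,y)$. A *utility* is a measurable such function with values in $[-1,1]$. Let $\mathcal C$ be a class of subgroup weights $c:\mathcal X\to[-1,1]$, and let $I$ range over subintervals of $[-1,1]$. The UC error of a utility class $\mathcal W$ is

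$$
\mathrm{UC}(f;\mathcal C,\mathcal W):=\sup_{c\in\mathcal C,\,w\in\mathcal W,\,I}\Big|\mathbb E\big[c(X)\mathbf 1\{\mu_w(P)\in I\}\{w(P,Y)-\mu_w(P)\}\big]\Big|.
$$

Fix a target utility $u$. For a nonempty set $A\subseteq\mathcal Y$, define

$$
\pi_A(p):=\sum_{y\in A}p_y,\qquad \bar u_A(p):=\frac{\sum_{y\in A}p_yu(p,y)}{\pi_A(p)}.
$$

A *label tree* $\mathcal T$ is a rooted tree with leaf set $\mathcal Y$. Let $\mathcal Y_v$ be the set of leaves below a node $v$. An internal node $v$ with children $v_1,v_2,\dots$ has contribution and audit moment

$$
\xi_v(p,y):=\sum_j\mathbf 1\{y\in\mathcal Y_{v_j}\}\{\bar u_{\mathcal Y_{v_j}}(p)-\bar u_{\mathcal Y_v}(p)\},\qquad
\Gamma_{c,I,v}:=\mathbb E\big[c(X)\mathbf 1\{\mu_u(P)\in I\}\xi_v(P,Y)\big].
$$

The HUC error is $\mathrm{HUC}_{\mathcal T}(f;\mathcal C,u):=\sup_{c,I,v}|\Gamma_{c,I,v}|$. This is Definition 3.2 of Futami et al. (2026), written using their Lemma C.2. Several target utilities can be handled by taking the union of the classes constructed below.

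### 2.2 Dependence on the Tree and the Cost of Certification

**Two trees on four leaves.** Take the payoff $u=(1,1,-1,-1)$, the constant prediction $(\frac14,\frac14,\frac14,\frac14)$, and the true label distribution $(\frac12,0,0,\frac12)$. On the tree with groups $\{1,2\}$ and $\{3,4\}$, every audit moment is zero. On the tree with groups $\{1,3\}$ and $\{2,4\}$, the two lower nodes have moments $\frac12$ and $-\frac12$. Thus the first tree hides exactly the kind of cancellation that HUC is meant to detect.

**Definition 2.1 (All-tree error).** For $2\le b\le K$, let $\mathrm{HUC}^{(b)}(f;\mathcal C,u)$ be the maximum of $\mathrm{HUC}_{\mathcal T}(f;\mathcal C,u)$ over all label trees with at most $b$ children per node.

**Definition 2.2 (Certification cost).** Let $N(K,b,\varepsilon)$ be the least integer $N\ge1$ with the following property. For every utility $u$ there is a class $\mathcal W$ of at most $N$ utilities such that, for all distributions and predictors,

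$$
\mathrm{UC}(f;\{1\},\mathcal W)\le 1/N\quad\Longrightarrow\quad \mathrm{HUC}^{(b)}(f;\{1\},u)\le\varepsilon .
$$

The definition charges for both the number of utilities and their accuracy, since both enter the running time polynomially.

It also covers HUC audits on any list of trees. Indeed, $(\mu_u+\xi_v)/3$ is a utility whose UC error is $\frac13\sup_{c,I}|\Gamma_{c,I,v}|$. A node is specified by assigning each label to one of its children or to none. Enumerating nodes therefore gives $N(K,b,\varepsilon)\le\max\{(b+1)^K,\lceil3/\varepsilon\rceil\}$.

## 3 Calibration for All Label Trees

### 3.1 A Tree-Free Utility Class

We first express node moments through quantities that involve no tree. Define

$$
h_A(p,y):=\mathbf 1\{y\in A\}\{u(p,y)-\bar u_A(p)\},\qquad
F_{c,I}(A):=\mathbb E\big[c(X)\mathbf 1\{\mu_u(P)\in I\}h_A(P,Y)\big].
$$

The number $F_{c,I}(A)$ measures the bias of the utility forecast after one learns that $Y\in A$. The children of $v$ partition $\mathcal Y_v$, so $\xi_v=h_{\mathcal Y_v}-\sum_jh_{\mathcal Y_{v_j}}$. Hence

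$$
\Gamma_{c,I,v}=F_{c,I}(\mathcal Y_v)-\sum_jF_{c,I}(\mathcal Y_{v_j}).\tag{1}
$$

For an integer $n\ge2$, let $\mathcal G_n$ consist of the functions

$$
\mathbf 1\{y=i\}\,p_{j_1}\cdots p_{j_r},\qquad
\mathbf 1\{y=i\}\,u(p,k)\,p_{j_1}\cdots p_{j_r},\qquad
\mathbf 1\{y=i\}\,\bar u_B(p).
$$

Here $0\le r<n$, the indices $i,k,j_1,\dots,j_r$ range over $\mathcal Y$, and $1\le|B|\le n$. The audit class is

$$
\mathcal W_n:=\{(\mu_u+g-\mu_g)/3:\ g\in\mathcal G_n\},\qquad |\mathcal W_n|\le4K^{n+1}.
$$

Every member has predicted mean $\mu_u/3$, so its intervals select the same populations as those of $u$.

**Theorem 3.1 (Tree-free certification).** Let $0<\varepsilon\le1$, $\Lambda:=\log(32K/\varepsilon)$, and

$$
n:=\Big\lceil\min\Big\{\sqrt{6b/\varepsilon},\ \ 2(K/\varepsilon)^{1/4}\sqrt\Lambda,\ \ \sqrt K\,\Lambda\Big\}\Big\rceil .
$$

For every utility $u$, distribution, predictor, and class $\mathcal C$ containing the constant $1$,

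$$
\mathrm{HUC}^{(b)}(f;\mathcal C,u)\le\frac\varepsilon2+(6K)^{n+2}\,\mathrm{UC}(f;\mathcal C,\mathcal W_n).\tag{2}
$$

The theorem needs neither continuity of $u$ nor a lower bound on the predicted probabilities.

The proof, in Appendix A, approximates $\bar u_A$ in two ways. A polynomial approximation works except where $\pi_A$ is small. The audit itself certifies that the label rarely falls in $A$ on those inputs, which leaves an error of order $n^{-2}$ per set. For sets of size somewhat below $n^2$, an approximation by conditional means of subsets leaves almost no error. A node has only about $K/n^2$ larger children. Its total error is therefore about $K/n^4$, which explains the exponent $1/4$.

For some common utilities, the branching factor drops out.

**Proposition 3.2 (Sparse utilities).** Let $k\ge1$, and suppose that $u\ge0$ and $\sum_yu(p,y)\le k$ for all $p$, as for top-$k$ correctness. Then (2) holds with $b=K$ and $n=\lceil2\sqrt{k/\varepsilon}\,\rceil$.

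The case $b=K$ also controls every coarsening of the labels. For a partition $\Pi$ of $\mathcal Y$, let $u_\Pi(p,y):=\bar u_A(p)$, where $A$ is the cell containing $y$. Its residual is the root contribution of a tree whose first split is $\Pi$. Therefore $\mathrm{UC}(f;\mathcal C,\{u_\Pi\})\le\mathrm{HUC}^{(K)}(f;\mathcal C,u)$ for all $\Pi$. The fixed-tree version of this bound loses a factor equal to the number of relevant nodes above the cut (Futami et al., 2026, Proposition G.3).

### 3.2 Post-Hoc Correction Without a Hierarchy

Algorithm 1 is the usual boosting correction (Hébert-Johnson et al., 2018; Hegazy et al., 2025), in the logit form of Futami et al. (2026). Only the class it audits is new. Take $n$ from Theorem 3.1, and set $\gamma:=\varepsilon/(2(6K)^{n+2})$.

> **Algorithm 1: Correction for all label trees**
>
> **Input:** predictor $f_0$, finite class $\mathcal C\ni1$, batch size $M$. Set $f\gets f_0$.
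>
> 1. On $M$ fresh examples, find $c\in\mathcal C$, $w\in\mathcal W_n$, and $I$ whose empirical UC moment $\widehat D$ is largest in absolute value.
> 2. If $|\widehat D|\le3\gamma/4$, return $f$.
> 3. Multiply $f(x)_y$ by $\exp\big(\frac\gamma2\operatorname{sgn}(\widehat D)\,c(x)\mathbf 1\{\mu_w(f(x))\in I\}\,w(f(x),y)\big)$, renormalize, and go to Step 1.

**Corollary 3.3 (Correction).** Suppose $\mathbb E[-\log f_0(X)_Y]\le\mathcal L_0$, and let $0<\delta<1$. For a suitable $M=O\big(\gamma^{-2}\log\frac{|\mathcal C|(1+\mathcal L_0)}{\gamma\delta}\big)$, the following hold with probability at least $1-\delta$.

- Algorithm 1 stops after at most $8\mathcal L_0/\gamma^2$ updates.
- Every update lowers the population log loss.
- The output satisfies $\mathrm{HUC}^{(b)}(f;\mathcal C,u)\le\varepsilon$.

Counting evaluations of $f_0$, $u$, and $c$ as single operations, the running time is polynomial in $1/\gamma$, $|\mathcal C|$, $\mathcal L_0$, and $\log(1/\delta)$.

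Appendix B gives the proof.

### 3.3 Matching Lower Bounds

Let $u^\pm(p,y):=1$ for $y\le K/2$, and $u^\pm(p,y):=-1$ otherwise.

**Theorem 3.4 (Small audits miss some tree).** There are absolute constants $c_1,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let the positive integers $m,N$ satisfy

$$
m\le\min\{\max(1,b-2),\sqrt{K\varepsilon}\},\qquad N\le\big(2K\varepsilon/m^2\big)^{c_1\sqrt{m/\varepsilon}}.
$$

For every class $\mathcal W$ of at most $N$ utilities, there are a distribution and a predictor with

$$
\mathrm{UC}(f;\{1\},\mathcal W)\le\frac1N,\qquad
\mathbb E[u^\pm(P,Y)\mid X]=\mu_{u^\pm}(P),\qquad
\mathrm{HUC}^{(b)}(f;\{1\},u^\pm)>\varepsilon .
$$

The construction hides $m$ disjoint label sets, each with bias of order $\varepsilon/m$. Detecting any one of these biases requires correlations of order about $\sqrt{m/\varepsilon}$. The biases have the same sign, so they add up in (1) when the sets are siblings.

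The predictor does not depend on $\mathcal W$, so the bound also covers deterministic adaptive audits. An audit that chooses each utility after seeing earlier UC values to accuracy $1/N$ can be answered "zero" throughout. These are also the correct answers when labels are drawn from the predictor.

Theorems 3.1 and 3.4 together give the main result.

**Theorem 3.5 (Cost of certifying all hierarchies).** Let $0<\varepsilon\le\varepsilon_0$, $K\ge1/\varepsilon_0$, and $2\le b\le K$. Put $\kappa:=\min\{\sqrt{b/\varepsilon},(K/\varepsilon)^{1/4},\sqrt K\}$. Then

$$
\Omega(\kappa)\ \le\ \log N(K,b,\varepsilon)\ \le\ O\big(\kappa\log^2(K/\varepsilon)\big).
$$

If $b^2/\varepsilon\le K^{0.99}$, then $N(K,b,\varepsilon)=K^{\Theta(\sqrt{b/\varepsilon})}$. All implied constants are absolute.

Appendix C proves Theorems 3.4 and 3.5.

A weaker, conditional bound applies to algorithms that use samples arbitrarily. In *noisy $R$-XOR*, one observes independent pairs $(\ell,\beta)$ with $\ell$ uniform in $[L]^R$. In the null case, $\beta$ is an independent uniform sign. In the planted case, $\beta$ is $(-1)^{\sum_r\theta_{r,\ell_r}}$ for a hidden $\theta\in\mathbb Z_2^{R\times L}$, flipped with probability $1/4$. A standard conjecture is that the two cases cannot be distinguished in time $O_R(L^C)$ with $C$ independent of $R$; see Feldman et al. (2015) for evidence.

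**Proposition 3.6 (General algorithms).** Let $R\ge2$, $K=4RL$, and $\varepsilon=2^{-R}/(4(R+2)^3)$. Noisy $R$-XOR reduces, sample by sample, to distinguishing $\mathbb E[e_Y\mid X]=P$ from $\mathrm{HUC}^{(2)}(f;\{1\},u^\pm)>\varepsilon$. Here $e_y$ is the $y$th standard basis vector. Under the conjecture, this task therefore has no algorithm with running time $O_\varepsilon(K^C)$ for an absolute constant $C$.

Appendix D gives the reduction.

## 4 Related Work

The closest work is Futami et al. (2026), who define HUC and give estimation and correction guarantees for a fixed tree. To our knowledge, simultaneous guarantees over all trees have not been studied.

Polynomial audit functions originate in low-degree multicalibration (Gopalan et al., 2022). Gopalan et al. (2024) use them to audit Lipschitz functions of linear forms of the prediction in time $K^{O(1/\varepsilon)}$. This gives smooth calibration of the probability of every label subset. Our audit concerns forecasts conditional on a subset, which are not Lipschitz, and sums of such forecasts over partitions. Proposition 3.6 follows their use of random XOR to exclude fully polynomial auditing.

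Lemma A.2 uses approximate inclusion–exclusion (Linial and Nisan, 1990). Chierichetti et al. (2024) showed that choice probabilities on slates of size about $\sqrt s$ approximately determine a random utility model on $s$ items. The approximation in our lemma is the logit case of that phenomenon, with explicit coefficient bounds. Used alone, it gives the exponent $1/2$ rather than $1/4$.

The lower bound adapts the pattern matrix method (Sherstov, 2011), as applied to correlational queries by Malach and Shalev-Shwartz (2022) and Gollakota et al. (2020). Lemma C.1 adds one interpolation point to the dual polynomial of Špalek (2008), which gives it a bounded first moment. Bun and Thaler (2017) earlier used the tail decay of such polynomials to fit many copies into a weight budget. Here that idea lets many hidden sets share one unit of predicted probability.

## 5 Conclusion and Limitations

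HUC can be guaranteed before the hierarchy is known. At fixed accuracy, the cost is polynomial in $K$ for all trees of bounded branching, and its exponent is determined up to a constant factor. For unrestricted trees the cost is $\exp(\widetilde\Theta(K^{1/4}))$.

The results are asymptotic, the constant $\varepsilon_0$ is very small, and we report no experiments. The matching lower bound concerns audits made of calibration moments. An algorithm that also uses the marginal distribution of the predictions might be faster, as happens for agnostic learning of disjunctions (Diakonikolas et al., 2025). Proposition 3.6 limits such a gain but does not exclude it.

## Guide to the Appendices

| Appendix | Content |
|---|---|
| A | Two bounds on $F_{c,I}(A)$; proofs of Theorem 3.1 and Proposition 3.2 |
| B | Proof of Corollary 3.3 |
| C | The hidden-tree construction; proofs of Theorems 3.4 and 3.5 |
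| D | Proof of Proposition 3.6 |

## A Proofs for the Tree-Free Audit

For a bounded function $g(p,y)$, define the linear functional

$$
D_{c,I}(g):=\mathbb E\big[c(X)\mathbf 1\{\mu_u(P)\in I\}\{g(P,Y)-\mu_g(P)\}\big].
$$

By the definition of $\mathcal W_n$,

$$
\tau:=\sup_{c\in\mathcal C,\,I,\,g\in\mathcal G_n}|D_{c,I}(g)|=3\,\mathrm{UC}(f;\mathcal C,\mathcal W_n).
$$

Say that $g$ has *weight at most $W$* if it is a linear combination of members of $\mathcal G_n$ whose absolute coefficients sum to at most $W$. Then $|D_{c,I}(g)|\le W\tau$. Since $\mu_{h_A}=0$, we have $F_{c,I}(A)=D_{c,I}(h_A)$. Below, $T_n$ is the Chebyshev polynomial of degree $n$.

### A.1 Sets of Arbitrary Size

**Lemma A.1.** Suppose $1\in\mathcal C$. For every nonempty $A$, every $c\in\mathcal C$, and every $I$,

$$
|F_{c,I}(A)|\le 2/n^2+(6K)^n\tau.
$$

*Proof.* Consider the Fejér polynomial

$$
J(t):=\frac{1-T_n(1-2t)}{2n^2t}=\sum_{r=0}^{n-1}J_rt^r .
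$$

Since $T_n'(1)=n^2$, we have $J_0=1$. Since $|T_n|\le1$ on $[-1,1]$, we have $J(t)\ge0$ and $tJ(t)\le n^{-2}$ on $[0,1]$. All roots of $T_n(1-2t)$ are positive, so its coefficients alternate in sign. Their absolute values therefore sum to $T_n(3)\le6^n$. As $n\ge2$, this gives $\sum_r|J_r|\le6^n/8$.

Define $g_1:=\{1-J(\pi_A)\}h_A$ and $g_2:=\mathbf 1\{y\in A\}J(\pi_A)$. The denominator of $\bar u_A$ cancels in $g_1$:

$$
g_1(p,y)=-\sum_{r=1}^{n-1}J_r\mathbf 1\{y\in A\}\Big\{u(p,y)\pi_A^r-\pi_A^{r-1}\sum_{k\in A}p_ku(p,k)\Big\}.
$$

Expanding the indicator and the powers of $\pi_A$ writes each of the two terms as a sum of at most $K^n$ members of $\mathcal G_n$. Thus $g_1$ has weight at most $(6K)^n/4$. Likewise, $g_2$ has weight at most $(6K)^n/8$. Moreover,

$$
\mu_{g_1}=0,\qquad \mu_{g_2}=\pi_AJ(\pi_A)\le n^{-2},\qquad |h_A-g_1|\le2g_2 .
$$

It follows that

$$
|F_{c,I}(A)|\le|D_{c,I}(g_1)|+2\,\mathbb E[g_2(P,Y)]
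\le|D_{c,I}(g_1)|+2|D_{1,[-1,1]}(g_2)|+2/n^2 .
$$

The weight bounds finish the proof. ∎

### A.2 Small Sets

**Lemma A.2.** For real $s>1$, every $A$ with $1\le|A|\le s$, every $c\in\mathcal C$, and every $I$,

$$
|F_{c,I}(A)|\le4|A|e^{-n/\sqrt s}+K(4K)^n\tau .
$$

*Proof.* Put $a:=|A|$ and $\delta:=2e^{-n/\sqrt s}$.

**Step 1: approximating a conjunction.** Let

$$
Q(t):=T_{n-1}\Big(\frac{s+1-2t}{s-1}\Big)\Big/T_{n-1}\Big(\frac{s+1}{s-1}\Big).
$$

The denominator is at least $1$. It is also at least $\frac12\big(\frac{\sqrt s+1}{\sqrt s-1}\big)^{n-1}\ge\frac12e^{2(n-1)/\sqrt s}\ge1/\delta$. Hence $Q(0)=1$, and $|Q|\le\min(1,\delta)$ on $[1,s]$.

On $x\in\{0,1\}^{a-1}$, the function $Q(\sum_j(1-x_j))$ is therefore within $\delta$ of $\prod_jx_j$. By symmetry, its multilinear expansion has the form $\sum_{|S|<n}\beta_{|S|}\prod_{j\in S}x_j$.

To bound the coefficients, use Newton's formula $Q(t)=\sum_{k<n}\Delta^kQ(0)\binom tk$, where $\Delta$ is the forward difference. Only $k\le a-1$ contribute, and for these $|\Delta^kQ(0)|\le2^k$. With $t=\sum_j(1-x_j)$ we have $\binom tk=\sum_{|S|=k}\prod_{j\in S}(1-x_j)$, whose absolute coefficients sum to at most $(2K)^k$. Thus

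$$
\sum_S|\beta_{|S|}|\le\sum_{k<n}(4K)^k\le2(4K)^{n-1}.
$$

**Step 2: approximating the conditional mean.** Let $(E_j)_{j\in A}$ be independent exponential variables with rates $p_j$. For $i\in B\subseteq A$, the probability that $E_i$ is the smallest within $B$ is $p_i/\pi_B$. Fix $i\in A$, substitute $x_j=\mathbf 1\{E_i<E_j\}$ for $j\in A\setminus\{i\}$, and take expectations:

$$
\Big|\frac{p_i}{\pi_A}-\sum_{i\in B\subseteq A,\ |B|\le n}\beta_{|B|-1}\frac{p_i}{\pi_B}\Big|\le\delta .
$$

Multiplying by $u(p,i)$ and summing over $i\in A$ gives $|\bar u_A-\widetilde u_A|\le a\delta$, where

$$
\widetilde u_A:=\sum_{B\subseteq A,\ 1\le|B|\le n}\beta_{|B|-1}\bar u_B .
$$

The absolute coefficients of $\widetilde u_A$ sum to at most $2a(4K)^{n-1}\le(4K)^n/2$.

**Step 3: conclusion.** The function $g_3:=\mathbf 1\{y\in A\}(u-\widetilde u_A)$ has weight at most $K\{1+(4K)^n/2\}\le K(4K)^n$. Since $|h_A-g_3|\le a\delta$, we have $|D_{c,I}(h_A-g_3)|\le2a\delta$. Adding the two bounds proves the lemma. ∎

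### A.3 Proof of Theorem 3.1

Equation (1) involves at most $b+1\le K+1$ sets, whose sizes sum to at most $2K$. We bound each set by Lemma A.1 or Lemma A.2. In either case, the terms containing $\tau$ sum to at most

$$
(K+1)K(6K)^n\tau\le(6K)^{n+2}\,\mathrm{UC}(f;\mathcal C,\mathcal W_n).
$$

It remains to bound the other terms by $\varepsilon/2$.

If $n\ge\sqrt{6b/\varepsilon}$, use Lemma A.1 for every set. The total is at most $2(b+1)/n^2\le3b/n^2\le\varepsilon/2$.

Otherwise, $n\ge2(K/\varepsilon)^{1/4}\sqrt\Lambda$ or $n\ge\sqrt K\Lambda$. Both quantities exceed $\Lambda$, because $K\ge2$ and $4\sqrt x>\log(32x)$ for $x\ge1$. Hence $s:=(n/\Lambda)^2>1$.

- By Lemma A.2, the sets of size at most $s$ contribute at most $8Ke^{-\Lambda}=\varepsilon/4$.
- If $n\ge\sqrt K\Lambda$, there are no larger sets. Otherwise there are at most $2K/s$ of them, and by Lemma A.1 they contribute at most $4K/(sn^2)=4K\Lambda^2/n^4\le\varepsilon/4$. ∎

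### A.4 Proof of Proposition 3.2

Let $U_A(p):=\sum_{i\in A}u(p,i)$. For $y\in A$, both $u(p,y)$ and $\bar u_A(p)$ lie in $[0,U_A(p)]$. In the proof of Lemma A.1 we may therefore use $|h_A-g_1|\le U_Ag_2$. The function $U_Ag_2$ has weight at most $K(6K)^n/8$ and predicted mean at most $U_A/n^2$. Hence

$$
|F_{c,I}(A)|\le\mathbb E[U_A(P)]/n^2+K(6K)^n\tau .
$$

Over the sets in (1), the first terms sum to at most $2k/n^2\le\varepsilon/2$. The second terms are bounded as in Appendix A.3. ∎

## B Proof of Corollary 3.3

We use the following bound of Futami et al. (2026, Appendices F.1–F.2). Fix a predictor and finite classes $\mathcal C,\mathcal W$ independently of an i.i.d. sample of size $M$. With probability at least $1-\delta'$, all empirical UC moments, over all intervals, differ from their expectations by at most

$$
\frac{16}{\sqrt M}+4\sqrt{\frac{\log(|\mathcal C||\mathcal W|/\delta')}{2M}} .
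$$

Let $T:=\lfloor8\mathcal L_0/\gamma^2\rfloor+1$ and $\delta':=\delta/T$. Since $|\mathcal W_n|\le1/\gamma$, the stated $M$ makes this deviation at most $\gamma/4$. Each batch is fresh, so with probability at least $1-\delta$ the bound holds in each of the first $T$ rounds. We work on this event.

An update multiplies $f(x)_y$ by $e^{\gamma h_y(x)/2}$ for a function $h$ with $|h_y|\le1$ and $\mathbb E[h_Y-\langle P,h\rangle]>\gamma/2$. By Hoeffding's lemma, the log loss changes by

$$
\mathbb E\Big[\log\sum_yP_ye^{\gamma h_y/2}-\frac\gamma2h_Y\Big]
\le-\frac\gamma2\,\mathbb E[h_Y-\langle P,h\rangle]+\frac{\gamma^2}8<-\frac{\gamma^2}8 .
$$

Log loss is nonnegative, so fewer than $T$ updates occur. At termination $\mathrm{UC}(f;\mathcal C,\mathcal W_n)\le\gamma$, and (2) gives $\mathrm{HUC}^{(b)}\le\varepsilon$.

For each pair $(c,w)$, intervals select $O(M^2)$ distinct subsets of a batch. The current predictor is evaluated by replaying at most $T$ updates. This gives the polynomial running time. ∎

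## C Proofs of the Lower Bounds

### C.1 Signed Weights with a Bounded First Moment

**Lemma C.1.** There is an absolute integer $C_0$ such that, for every $n\ge2$, there are real numbers $(\psi_t)_{t\in\mathcal J}$, with $\mathcal J\subseteq\{0,\dots,n^2\}$, satisfying:

- (a) $\sum_t\psi_tQ(t)=0$ for every polynomial $Q$ of degree at most $n+1$;
- (b) $\psi_0=1$ and $\sum_t(1+t)|\psi_t|\le C_0$;
- (c) $\sum_t\psi_t/(t+\alpha)\ge e^{-5}/2$ for $0<\alpha\le2$.

*Proof.* Take

$$
\mathcal J:=\{0,1,4,\dots,n^2\}\cup\{2,3\},\qquad
\psi_t:=\frac{6(n!)^2}{\prod_{t'\in\mathcal J\setminus\{t\}}(t'-t)} .
$$

Then $\psi_0=1$. The sum in (a) is a multiple of a divided difference on $n+3$ points, so it vanishes.

For $1\le i\le n$, we have $\prod_{0\le k\le n,\,k\ne i}|k^2-i^2|=(n-i)!(n+i)!/2\ge(n!)^2/2$. Hence

$$
|\psi_{i^2}|\le\frac{12}{|(i^2-2)(i^2-3)|},
$$

which is summable against $1+i^2$. For $t\in\{2,3\}$, we have $|\psi_t|=\frac6t\prod_{k=1}^n|1-t/k^2|^{-1}$. This is bounded in $n$, because the infinite product converges to a nonzero limit. This proves (b).

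Partial fractions give

$$
\sum_t\frac{\psi_t}{t+\alpha}=\frac{6(n!)^2}{\prod_t(t+\alpha)}=\frac1\alpha\prod_{t\ne0}\Big(1+\frac\alpha t\Big)^{-1}\ge\frac1\alpha\,e^{-\alpha(\pi^2/6+5/6)},
$$

which proves (c). ∎

### C.2 The Hidden-Tree Construction

Fix integers $m\ge1$, $n\ge2$, and $L\ge2$. Set $q:=m+1$ and $R:=n^2+2C_0m$, and assume $RLq\le K/2$. The target utility is $u=u^\pm$.

**Labels and predictor.** Name $q$ of the labels with payoff $+1$ as $a_1,\dots,a_m,o$. Name $RLq$ of the labels with payoff $-1$ by the triples in $[R]\times[L]\times\mathbb Z_q$. Inputs are pairs $x=(\ell,k)\in\mathcal X:=[L]^R\times\mathbb Z_q^R$, and

$$
f(\ell,k):=\frac1{4R}\Big(\sum_{r=1}^Re_{(r,\ell_r,k_r)}+\sum_{j=1}^me_{a_j}+\frac1K\sum_{y\in\mathcal Y}e_y\Big)+\Big(1-\frac{R+q}{4R}\Big)e_o .\tag{3}
$$

This is a strictly positive probability vector. Since $q\le R$, it gives $o$ mass at least $1/2$.

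**Hidden sets.** For $\theta\in\mathbb Z_q^{R\times L}$ and $j\in[m]$, let

$$
A_j:=\{a_j\}\cup\{(r,i,\theta_{r,i}+j):\ r\in[R],\ i\in[L]\}.
$$

These sets are disjoint, and each has $RL+1$ elements.

**Distribution.** Let $Z:=\sum_t|\psi_t|\in[1,C_0]$. Given $\theta$, generate $(X,Y)$ as follows.

1. Draw $t_1,\dots,t_m\in\mathcal J$ independently with probabilities $|\psi_t|/Z$. Let $G_j$ be the event $\sum_{i\ne j}t_i\le2C_0m$, and put $\sigma_j:=\operatorname{sgn}(\psi_{t_j})\mathbf 1_{G_j}$.
2. If $\sum_jt_j\le R$, draw $z\in\mathbb Z_q^R$ uniformly among the vectors with exactly $t_j$ entries equal to $j$ for each $j\in[m]$. Otherwise set $z=0$.
3. Independently draw $\ell$ uniformly from $[L]^R$. Set $k_r:=z_r+\theta_{r,\ell_r}$ and $X:=(\ell,k)$.
4. Draw $Y$ from $P+\frac1{4R}\sum_j\sigma_j(e_{a_j}-e_o)$.

The last vector is a probability vector, because $P_{a_j}\ge1/(4R)$ and $P_o\ge1/2$. The event $G_j$ is independent of $t_j$ and implies $\sum_it_i\le R$. By Lemma C.1(b) and Markov's inequality, $\mathbb P(G_j)\ge1/2$.

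By Step 4, for all bounded $c$ and $g$,

$$
\mathbb E\big[c(X)\{g(P,Y)-\mu_g(P)\}\big]=\frac1{4R}\sum_{j=1}^m\mathbb E\big[\sigma_jc(X)\{g(P,a_j)-g(P,o)\}\big].\tag{4}
$$

The labels $a_j$ and $o$ have the same payoff, so $\mathbb E[u(P,Y)\mid X]=\mu_u(P)$.

### C.3 Some Tree Has Large Error

**Lemma C.2.** Let $c_0:=e^{-5}/(8C_0)$ and $m\le\max(1,b-2)$. For every $\theta$, we have $\mathrm{HUC}^{(b)}(f;\{1\},u)\ge c_0m/R$.

*Proof.* Write $F:=F_{1,[-1,1]}$ and $\alpha:=1+(RL+1)/K\le2$. On $G_j$, the set $A_j$ contains exactly $t_j$ of the labels $(r,\ell_r,k_r)$. Thus $\pi_{A_j}(P)=(t_j+\alpha)/(4R)$. Its only label with payoff $+1$ is $a_j$, which has mass $(1+1/K)/(4R)$. Therefore

$$
h_{A_j}(P,a_j)=1-\bar u_{A_j}(P)=2-\frac{2(1+1/K)}{t_j+\alpha}.\tag{5}
$$

The function $h_{A_j}$ vanishes at $o$ and at $a_i$ for $i\ne j$. By (4) and Lemma C.1(a) and (c),

$$
F(A_j)=-\frac{(1+1/K)\,\mathbb P(G_j)}{2RZ}\sum_t\frac{\psi_t}{t+\alpha}\le-\frac{c_0}R .
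$$

Also $F(\mathcal Y)=0$, and $F(B)=0$ whenever $u$ is constant on $B$.

If $m=1$, take a binary tree with a node that splits $A_1$ into $\{a_1\}$ and $A_1\setminus\{a_1\}$. By (1), its moment is $F(A_1)$.

If $m\ge2$, give the root $m+2\le b$ children: the sets $A_1,\dots,A_m$, the remaining labels with payoff $+1$, and the remaining labels with payoff $-1$. Refine each child by any binary tree. By (1), the root moment is $-\sum_jF(A_j)\ge c_0m/R$. ∎

### C.4 A Fixed Utility Rarely Detects the Error

Write $\mathrm{Av}_\theta$ for the uniform average over $\theta$. For $\phi:\mathcal X\to\mathbb R$, let $\|\phi\|^2$ be the uniform average of $\phi^2$ over $\mathcal X$. Let $\Phi_{j,\theta}(\phi):=\mathbb E[\sigma_j\phi(X)]$, computed under $\theta$.

**Lemma C.3.** For every $j$ and $\phi$, we have $\mathrm{Av}_\theta\,\Phi_{j,\theta}(\phi)^2\le L^{-(n+2)}\|\phi\|^2$.

*Proof.* **Step 1: low-order correlations vanish.** Condition on values $(t_i)_{i\ne j}$ for which $G_j$ holds, and put $t_0:=R-\sum_{i=1}^mt_i$. Prescribe the values of $d\le n+1$ coordinates of $z$, with $d_i$ of them equal to $i$. Given $t_j$, this pattern has probability $\prod_{i=0}^m(t_i)_{d_i}/(R)_d$, where $(t)_d$ is the falling factorial. This is a polynomial in $t_j$ of degree at most $d$. By Lemma C.1(a), $\mathbb E[\sigma_j\chi(z)]=0$ for every function $\chi$ of at most $n+1$ coordinates.

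**Step 2: Fourier expansion.** Let $\zeta$ be a primitive $q$th root of unity, and expand $\phi(\ell,k)=\sum_{\omega\in\mathbb Z_q^R}\widehat\phi_\ell(\omega)\zeta^{\omega\cdot k}$. Put $\lambda_\omega:=\mathbb E[\sigma_j\zeta^{\omega\cdot z}]$, and let $S=S(\omega)$ be the support of $\omega$. Then $|\lambda_\omega|\le1$, and by Step 1, $\lambda_\omega=0$ unless $|S|\ge n+2$. Since $\ell$ is independent of $(\sigma_j,z)$,

$$
\Phi_{j,\theta}(\phi)=\sum_\omega\sum_{\ell_S\in[L]^S}\lambda_\omega L^{-|S|}\,\mathbb E\big[\widehat\phi_\ell(\omega)\mid\ell_S\big]\,\zeta^{\sum_{r\in S}\omega_r\theta_{r,\ell_r}} .
$$

Distinct pairs $(\omega,\ell_S)$ give distinct characters of $\theta$. Applying Parseval's identity in $\theta$, then Jensen's inequality, and then Parseval's identity in $k$ gives

$$
\mathrm{Av}_\theta\,\Phi_{j,\theta}(\phi)^2\le\sum_\omega|\lambda_\omega|^2L^{-|S|}\,\mathbb E\big|\widehat\phi_\ell(\omega)\big|^2\le L^{-(n+2)}\|\phi\|^2 .\qquad∎
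$$

**Lemma C.4.** For every utility $w$, we have $\mathrm{Av}_\theta\,\mathrm{UC}(f;\{1\},\{w\})\le\sqrt2\,m^2L^{-n/2}$.

*Proof.* Put $\phi_j(x):=\{w(f(x),a_j)-w(f(x),o)\}/2\in[-1,1]$ and $B_I:=\{x:\mu_w(f(x))\in I\}$. Neither depends on $\theta$. By (4),

$$
\mathrm{UC}(f;\{1\},\{w\})\le\frac1{2R}\sum_{j=1}^m\sup_I|\Phi_{j,\theta}(\phi_j\mathbf 1_{B_I})| .
$$

We handle the supremum by the dyadic argument of Rademacher and Menshov. Order $\mathcal X$ by $\mu_w(f(x))$, so that each $B_I$ is a consecutive block. There are $H:=\lceil\log_2|\mathcal X|\rceil+1$ levels of dyadic blocks, and each level partitions $\mathcal X$. Every consecutive block is a disjoint union of at most $2H$ dyadic blocks. The Cauchy–Schwarz inequality and Lemma C.3 give

$$
\mathrm{Av}_\theta\sup_I\Phi_{j,\theta}(\phi_j\mathbf 1_{B_I})^2
\le2H\sum_{B\text{ dyadic}}L^{-(n+2)}\|\phi_j\mathbf 1_B\|^2\le2H^2L^{-(n+2)} .
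$$

Finally, $\log_2(Lq)\le(L-1)+m\le Lm$, so $H\le2RLm$. Taking square roots and summing over $j$ proves the claim. ∎

### C.5 Proof of Theorem 3.4

Set

$$
\varepsilon_0:=\frac{c_0}{3\cdot128^2C_0},\qquad c_1:=\frac1{16}\sqrt{\frac{c_0}3},\qquad
n:=\Big\lfloor\sqrt{\frac{c_0m}{3\varepsilon}}\Big\rfloor,\qquad L:=\Big\lceil\frac{2K\varepsilon}{m^2}\Big\rceil .
$$

**Step 1: the construction fits into $K$ labels.** Since $\varepsilon\le\varepsilon_0$, we have $n\ge128$ and $n^2\ge c_0m/(12\varepsilon)\ge2C_0m$. Hence $R\le2n^2\le2c_0m/(3\varepsilon)$. Since $m^2\le K\varepsilon$, we have $2\le L\le3K\varepsilon/m^2$. Together with $q\le2m$, this gives $RLq\le4c_0K\le K/2$.

**Step 2: the all-tree error is large.** By Lemma C.2, $\mathrm{HUC}^{(b)}\ge c_0m/R\ge3\varepsilon/2$ for every $\theta$.

**Step 3: the audit passes.** The assumption on $N$ and the bound $n\ge\frac12\sqrt{c_0m/(3\varepsilon)}$ imply $N\le L^{n/8}$. Since $m\le n^2$ and $n\ge128$, we also have $\sqrt2\,m^2\le\sqrt2\,n^4\le2^{n/4}\le L^{n/4}$. Summing Lemma C.4 over $\mathcal W$ gives

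$$
\mathrm{Av}_\theta\,\mathrm{UC}(f;\{1\},\mathcal W)\le NL^{-n/4}\le1/N .
$$

Some $\theta$ therefore has $\mathrm{UC}(f;\{1\},\mathcal W)\le1/N$. The identity for the conditional mean was shown after (4). ∎

### C.6 Proof of Theorem 3.5

Theorem 3.1, with its value of $n$, gives $N(K,b,\varepsilon)\le\lceil2(6K)^{n+2}/\varepsilon\rceil$. Hence $\log N$ is both $O(\kappa\log^2(K/\varepsilon))$ and $O(\sqrt{b/\varepsilon}\,\log K)$.

For the lower bounds, first suppose $K\varepsilon\ge1$. Apply Theorem 3.4 with

$$
m:=\min\{\max(1,b-2),\lfloor\sqrt{K\varepsilon}\rfloor\}\ge\tfrac13\min\{b,\sqrt{K\varepsilon}\}.
$$

Then $\sqrt{m/\varepsilon}\ge\kappa/\sqrt3$ and $2K\varepsilon/m^2\ge2$, so $\log N=\Omega(\kappa)$. If $b^2/\varepsilon\le K^{0.99}$, then $b/3\le m\le b$ and $K\varepsilon/m^2\ge K^{0.01}$. This gives $\log N=\Omega(\sqrt{b/\varepsilon}\,\log K)$.

If $K\varepsilon<1$, then $N(K,b,\varepsilon)\ge N(K,b,1/K)$. Theorem 3.4 with accuracy $1/K\le\varepsilon_0$ and $m=1$ gives $\log N=\Omega(\sqrt K)=\Omega(\kappa)$. ∎

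## D Proof of Proposition 3.6

Use the labels, the predictor (3), and the set $A_1$ of Appendix C.2, with $m=1$, $q=2$, and the given $R$ and $L$. From a sample $(\ell,\beta)$, draw $k$ uniformly from $\mathbb Z_2^R$. Set $X:=(\ell,k)$ and $\sigma:=\beta(-1)^{\sum_rk_r}$, and draw $Y$ from $P+\frac\sigma{4R}(e_{a_1}-e_o)$. This takes $O(K)$ operations and does not use $\theta$.

In the null case, $\mathbb E[\sigma\mid X]=0$, so $\mathbb E[e_Y\mid X]=P$.

In the planted case, $\mathbb E[\sigma\mid X]=\frac12(-1)^t$, where $t:=|\{r:k_r\ne\theta_{r,\ell_r}\}|$ is binomial with parameters $R$ and $1/2$. Equations (4) and (5) hold with $\sigma_1=\sigma$ and $t_1=t$. Since $\mathbb E(-1)^t=0$ and $\alpha\le2$,

$$
|F(A_1)|=\frac{1+1/K}{4R\,2^R}\sum_{t=0}^R\binom Rt\frac{(-1)^t}{t+\alpha}
=\frac{1+1/K}{4R\,2^R}\cdot\frac{R!}{\prod_{t=0}^R(t+\alpha)}
\ge\frac{2^{-R}}{4R(R+1)(R+2)}>\varepsilon .
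$$

As in Lemma C.2, $F(A_1)$ is the moment of a node in a binary tree. Hence $\mathrm{HUC}^{(2)}(f;\{1\},u^\pm)>\varepsilon$. The accuracy $\varepsilon$ depends only on $R$, so an algorithm with running time $O_\varepsilon(K^C)$ would solve noisy $R$-XOR in time $O_R(L^{C+1})$ for every $R$. ∎
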